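\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[shortlabels]{enumitem}
\setlist{itemsep=1pt,topsep=2pt}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\mb}{\mathbf}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bO}{\boldsymbol\Omega}
\newcommand{\bG}{\boldsymbol\Gamma}
\newcommand{\bP}{\boldsymbol\Pi}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bz}{\boldsymbol\zeta}
\newcommand{\bo}{\boldsymbol\omega}
\newcommand{\Cov}{\operatorname{Cov}}
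\newcommand{\dist}{\operatorname{dist}}
\def\hat{\widehat}
\def\tilde{\widetilde}

\title{Beyond Exact Recovery: Oracle Rates for High-Dimensional Latent Class Graphical Models at Constant Signal-to-Noise Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent class graphical models describe ordinal responses by a mixture of thresholded Gaussian vectors whose correlation matrices share a block partition. Lee and Gu (2026) estimate all components of this model when the classes are so far apart that every label can be recovered. Their separation condition grows with the sample size and with the largest block. We show that label recovery is unnecessary. A polynomial-time estimator attains the known-label entry-wise rates for the thresholds and correlations, and the same guarantees as theirs for the blocks and precision matrices. With a bounded number of classes and bounded precision matrices, it needs only that a signal-to-noise ratio exceed a constant. Blocks may have any size, no singular-value gap is assumed, and a constant fraction of the labels may be unrecoverable. For two classes, a minimax lower bound shows that both the rate and the order of the separation are optimal. The main tool is a dimension-free stability inequality for thresholded Gaussian vectors.
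\end{abstract}

\section{Introduction}

Questionnaires and genotype panels record many ordinal items on individuals drawn from several unobserved groups. Classical latent class models treat the items as independent within each group. \citet{lee2026} relax this by letting the responses in class $k$ be a thresholded Gaussian vector with correlation matrix $\bS_k$, where $\bS_1,\ldots,\bS_K$ have a common unknown block-diagonal pattern. Their main theorem gives consistent estimates of the labels, thresholds, blocks, and correlation and precision matrices. With $N$ individuals and $J$ items, the correlations are estimated at the entry-wise rate $\sqrt{K\log(JK)/N}$. This is the \emph{oracle rate}, obtained when the labels are observed.

Their proof first recovers every label exactly. Let $D$ be the smallest distance between the threshold vectors of two classes, $\tilde J_{\max}$ the largest total number of categories in a block, and $\sigma_K(\boldsymbol\Theta)$ the $K$th singular value of the matrix of class-specific response probabilities. The theorem requires
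\begin{equation}\label{eq:old}
\begin{gathered}
D^2\gtrsim \tilde J_{\max}\{K^2(1+J/N)+\log N\},\qquad
\sigma_K(\boldsymbol\Theta)^2\gtrsim K\tilde J_{\max}(1+J/N),\\
N\gtrsim K^2+K\log(JK).
\end{gathered}
\end{equation}
Since the thresholds are bounded, $D^2\lesssim J$, so \eqref{eq:old} forces the number of blocks to grow at least like $\log N$. Lee and Gu leave estimation without exact recovery as an open direction. Better clustering does not settle it: when the classes overlap, estimates computed within clusters are biased even for the Bayes classifier (Remark~\ref{rem:bias}).

We prove that the oracle rate holds under much weaker conditions. Let $\lambda=\max_k\|\bS_k\|$, and let $\kappa$ bound $\max_k\|\bS_k^{-1}\|$. Theorem~\ref{thm:main} replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
s^2:=\frac{D^4}{\lambda(D^2+KJ/N)}\gtrsim K+\log\min(\kappa,N),\qquad N\gtrsim K\log(JK).
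\end{equation}
Condition \eqref{eq:old} always implies \eqref{eq:new}. When $K$, $\lambda$ and $\kappa$ are bounded, the required separation drops from
\[
D^2\gtrsim \tilde J_{\max}(\log N+J/N)\qquad\text{to}\qquad D^2\gtrsim 1+\sqrt{J/N},
\]
even if all items form a single dense block. Theorem~\ref{thm:lower} shows, for two classes, that no estimator attains the oracle rate when $s\to0$.

Our method clusters a low-dimensional embedding of the responses, computes moments within clusters, and then repeatedly subtracts the misclassification bias simulated from the current fit. The difficulty is that this bias depends on all $KJ^2$ correlations, and small errors in so many entries can add up. Lemma~\ref{lem:stab} shows that they add up only through certain first and second moments of the embedding, each of which can be estimated directly. Once these moments are matched too, the correction contracts in the entry-wise norm at a rate that does not depend on $J$.

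Section~\ref{sec:setup} states the model and assumptions. Section~\ref{sec:method} presents the three steps of the estimator and the main theorem. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:disc} lists what remains open. Related work and all proofs are in the Supplement.

\paragraph{Notation.}
We write $[K]=\{1,\ldots,K\}$. The standard normal c.d.f.\ and density are $\Phi$ and $\phi$, and $\Phi_2(x,y,\sigma)$ is the standard bivariate normal c.d.f.\ with correlation $\sigma$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_{\max}$ the largest absolute entry, and $\|\cdot\|_1$ the largest absolute column sum. Constants $c,c_1,c_2,\ldots$ and those hidden in $\lesssim$ depend only on $C_{\max},\delta_1,\delta_3,M$ from Assumption~\ref{as:bdd}; the value of $c$ may change between occurrences. We write $a\lesssim_*b$ if $a\lesssim(K\kappa)^{m_0}b$ for an absolute constant $m_0$.

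\section{Model Setup}\label{sec:setup}

\subsection{Block-dependent latent class models}

We use the model of \citet{lee2026}, with $J,K\ge2$ and $K$ known. An individual has a latent class $Z\in[K]$ with $\PP(Z=k)=\pi_k$. Given $Z=k$, draw $\mb X\sim\mathcal N(\mb 0,\bS_k)$, where $\bS_k=(\sigma_{jm,k})$ is a positive definite correlation matrix. The response to item $j$ is
\begin{equation}\label{eq:model}
R_j=a\quad\text{if}\quad \Delta_{j,a-1,k}\le X_j<\Delta_{j,a,k},\qquad a\in[C_j],
\end{equation}
where $\Delta_{j,0,k}=-\infty$ and $\Delta_{j,C_j,k}=\infty$. The vector $\bD_k$ collects the finite thresholds of class $k$, and $D=\min_{k\ne k'}\|\bD_k-\bD_{k'}\|$. We observe $N$ independent copies of $\mb R=(R_1,\ldots,R_J)$. Their labels $\mb Z=(Z_1,\ldots,Z_N)$ are hidden.

The items are partitioned into unknown blocks $V_1,\ldots,V_L$, and $\sigma_{jm,k}=0$ for all $k$ when $j$ and $m$ lie in different blocks. The case $L=1$ is allowed. We call the blocks \emph{$\epsilon$-connected} if each one is connected by the edges $\{j,m\}$ with $\max_k|\sigma_{jm,k}|>\epsilon$. The precision matrices are $\bO_k=\bS_k^{-1}$.

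\subsection{Assumptions}

The first assumption is contained in Assumptions 2 and 3 of \citet{lee2026}. We keep their names for the constants but do not need their minimum gap $\delta_2$ between consecutive thresholds.

\begin{assumption}[Bounded parameters]\label{as:bdd}
For known constants $C_{\max},M,\delta_3>0$ and $\delta_1\in(0,1/2]$, we have $C_j\le C_{\max}$, $\|\bD_k\|_{\max}\le M$, $\pi_k\ge\delta_3/K$, and $|\sigma_{jm,k}|\le1-\delta_1$ for $j\ne m$.
\end{assumption}

The estimator takes as input a failure probability $\gamma\in(0,1/2)$ and a number $\kappa\in[2,\infty]$ with $\max_k\|\bO_k\|\le\kappa$. The choice $\kappa=\infty$ is always valid. The estimator does not need $D$ or $\lambda=\max_k\|\bS_k\|$. Put
\[
\bar\kappa=\min(\kappa,N),\qquad \tau=\sqrt{K\log(JK/\gamma)/N}.
\]

\begin{assumption}[Separation and sample size]\label{as:sep}
For a sufficiently large constant $c_0$, the ratio $s^2$ in \eqref{eq:new} satisfies $s^2\ge c_0(K+\log\bar\kappa)$, and $N\ge c_0K\log(JK/\gamma)$.
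\end{assumption}

\section{Estimation Method with Oracle Guarantees}\label{sec:method}

Step 1 finds an embedding and rough class centers. Step 2, which is the main contribution, estimates the proportions, thresholds and correlations. Step 3 derives the blocks and precision matrices. If an operation below is undefined, the procedure returns an arbitrary answer; this does not happen on the events we consider.

\subsection{Step 1: Spectral embedding of the cumulative responses}\label{sec:s1}

Encode $\mb R$ by the binary vector $\mb Y$ with entries $Y_{j,a}=\ind(R_j\le a)$, $a\in[C_j-1]$. Its length is $p\le C_{\max}J$. Its mean $\bt_k$ in class $k$ has entries $\Phi(\Delta_{j,a,k})$, so $\|\bt_k-\bt_{k'}\|\ge\phi(M)D$ for $k\ne k'$. The noise level of $\mb Y$ is governed by $\lambda$ and not by the block sizes.

\begin{lemma}\label{lem:subg}
Let $\mb Y$ be generated from a single class with correlation matrix $\bS$ and any thresholds. Then $\EE\exp\{\mb v^\top(\mb Y-\EE\mb Y)\}\le\exp(C_{\max}\|\bS\|\|\mb v\|^2/8)$ for all $\mb v\in\R^p$.
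\end{lemma}

Let $n=\lfloor N/9\rfloor$ and split the individuals into folds $I_1,I_2,I_3$ with $|I_1|=|I_2|=3n$. We use the polynomial-time algorithm of \citet{charikar2001} for $K$-center with $n_0$ outliers. Its guarantee is that if $K$ balls of radius $x$ centered at input points cover all but $n_0$ points, then the balls of radius $3x$ around its $K$ output centers also cover all but $n_0$ points.

\begin{algo}[Embedding and centers]\label{alg:pilot}
The input is a fold of size $3n$.
\begin{enumerate}
\item Arrange its encoded responses in three $n\times p$ matrices $\mb Y^{(1)},\mb Y^{(2)},\mb Y^{(3)}$.
\item Let $\hat{\mb U}$ hold the top $K$ right singular vectors of $\mb Y^{(1)}\mb Y^{(2)\top}$. Let $\mb P$ be a $K\times p$ matrix whose nonzero rows are an orthonormal basis of the column space of $\mb Y^{(2)\top}\hat{\mb U}$.
\item Run $K$-center with $n_0=\lfloor\delta_3n/(8K)\rfloor$ outliers on the rows of $\mb Y^{(3)}\mb P^\top$. Return $\mb P$, the centers $\mb d_1,\ldots,\mb d_K$, and $\rho=\min_{k\ne k'}\|\mb d_k-\mb d_{k'}\|$.
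\end{enumerate}
\end{algo}

A run of the algorithm labels an individual by the center nearest to $\mb P\mb Y$. We run it on $I_1$ and on $I_2$, and match the two sets of labels so as to maximize agreement on $I_3$. The estimate $\hat{\mb Z}$ uses the first run on $I_2\cup I_3$ and the second on $I_1$. Let $\ell(\hat{\mb Z},\mb Z)$ be the number of wrong labels, minimized over permutations of $[K]$.

\begin{proposition}\label{prop:pilot}
Under Assumptions \ref{as:bdd} and \ref{as:sep}, there is an event $\mathcal E$ of probability at least $1-\gamma/2$ on which both runs satisfy, after relabeling,
\begin{equation}\label{eq:pilot}
\max_k\|\mb d_k-\mb P\bt_k\|\le\rho/12
\end{equation}
and $\rho^2\gtrsim\lambda s^2$. Moreover, $\EE[\ell(\hat{\mb Z},\mb Z)\ind(\mathcal E)]\le Ne^{-2c_2s^2}$. The constants in these bounds do not depend on $c_0$.
\end{proposition}

\begin{remark}[Why a correction is needed]\label{rem:bias}
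Take two equally likely classes with independent binary items. Suppose the classes differ only on $m$ items, with $m$ odd, where $\PP(R_j=1)$ is $3/4$ in class 1 and $1/4$ in class 2. Then $D^2\asymp m$. The Bayes classifier is a majority vote, and it errs with probability at least $4^{-m}$. Let $m\bar Y\sim\mathrm{Binomial}(m,3/4)$. Among individuals assigned to class 1, each of these items equals 1 with probability
\[
\EE\max(\bar Y,1-\bar Y)=\tfrac34+\EE(1-2\bar Y)_+\ge\tfrac34+4^{-m}.
\]
So within-cluster estimates are inconsistent for fixed $D$, and a bias of order $N^{-1/2}$ requires $D^2\gtrsim\log N$.
\end{remark}

\subsection{Step 2: Correcting the class-specific moments}\label{sec:s2}

We now condition on the run on $I_1$. Let $r^2=c_3\log(K\bar\kappa)$ for a large constant $c_3$, and rescale:
\[
\mb A=\frac{3r}{\rho}\mb P,\qquad \bar{\mb d}_k=\frac{3r}{\rho}\mb d_k,\qquad
\bar\lambda=\frac{\rho^2}{9C_{\max}r^2}.
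\]
Thus $C_{\max}\bar\lambda\|\mb A\|^2\le1$. Throughout this subsection we assume Assumption~\ref{as:bdd}, \eqref{eq:pilot}, and $\bar\lambda\ge2\lambda$. The points $\bar{\mb d}_k$ are then at least $3r$ apart, and $\|\bar{\mb d}_k-\mb A\bt_k\|\le r/4$.

\paragraph{Initial moments.}
For each individual outside $I_1$, draw an independent $\bz\sim\mathcal N(\mb 0,\mb I_K)$ and form
\[
\mb W=\mb A\mb Y,\qquad \mb T=\mb W+\bz,\qquad
\mb F_k=\big(1,\ \mb Y^\top,\ (\mb T-\bar{\mb d}_k)^\top/r\big)^\top.
\]
Let $\mathcal B_k$ be the set of $\mb x\in\R^K$ that are strictly closer to $\bar{\mb d}_k$ than to any other center and satisfy $\|\mb x-\bar{\mb d}_k\|_{\max}\le r$. Our target and its initial, biased estimate are
\[
\mb S_k=\pi_k\EE[\mb F_k\mb F_k^\top\mid Z=k],\qquad
\mb S_k^{(0)}=\frac1{N-3n}\sum_{i\notin I_1}\ind(\mb T_i\in\mathcal B_k)\mb F_{k,i}\mb F_{k,i}^\top.
\]

\paragraph{A working model for one class.}
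The mean and covariance of $\mb W$ are sums over many parameters, so entry-wise accuracy of $(\bD,\bS)$ does not control them. We therefore treat them as free parameters. Let $\mathcal C$ be the convex set of correlation matrices with eigenvalues in $[\kappa^{-1},\bar\lambda]$ and off-diagonal entries at most $1-\delta_1$ in absolute value. Call $\vartheta=(\bD,\bS,\bmu,\bG)$ \emph{admissible} if the thresholds of each item are nondecreasing and lie in $[-M,M]$, $\bS\in\mathcal C$, $\bmu\in\R^K$, and $\mb I\preceq\bG\preceq2\mb I$. Under $\PP_\vartheta$, generate $\mb R$ from $(\bD,\bS)$ by \eqref{eq:model} and set
\[
\mb T=\bmu+\mb W-\EE\mb W+(\bG-\Cov\mb W)^{1/2}\bz .
\]
This is well defined because Lemma~\ref{lem:subg} gives
\begin{equation}\label{eq:W}
\EE e^{\mb u^\top(\mb W-\EE\mb W)}\le e^{\|\mb u\|^2/8},\qquad \Cov\mb W\preceq\mb I/4 .
\end{equation}
The true law of $(\mb R,\mb T)$ in class $k$ is $\PP_{\vartheta_k}$ for the admissible parameter
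\[
\vartheta_k=\big(\bD_k,\ \bS_k,\ \mb A\bt_k,\ \mb I+\Cov(\mb W\mid Z=k)\big).
\]

Let $\mb A_{j,a}$ be the column of $\mb A$ that multiplies $Y_{j,a}$. Let $\mb B(\bD)$ be the $K\times J$ matrix with $j$th column $\sum_a\phi(\Delta_{j,a})\mb A_{j,a}$, so that $\mb B(\bD)\bS=-\Cov(\mb W,\mb X)$. Define $\dist(\vartheta,\vartheta')$ as the largest absolute entry of
\[
\bD-\bD',\qquad \bS-\bS',\qquad \mb B(\bD)\bS-\mb B(\bD')\bS',\qquad \bmu-\bmu',\qquad \bG-\bG'.
\]

\begin{lemma}[Dimension-free stability]\label{lem:stab}
Let $\kappa<\infty$. Let $f:\R^K\to\R$ be measurable with at most polynomial growth, and let $\chi(\mb R)\in[-1,1]$ depend on at most two items. For admissible $\vartheta,\vartheta'$,
\[
\big|\EE_\vartheta[f(\mb T)\chi(\mb R)]-\EE_{\vartheta'}[f(\mb T)\chi(\mb R)]\big|
\lesssim_*\dist(\vartheta,\vartheta')\,\sup_{\bar\vartheta}\{\EE_{\bar\vartheta}f(\mb T)^2\}^{1/2},
\]
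where $\bar\vartheta$ ranges over the line segment from $\vartheta$ to $\vartheta'$.
\end{lemma}

The constant does not involve $J$, $\bar\lambda$ or the block sizes. We apply the lemma to functions $f$ supported on misclassification events, for which the last factor is exponentially small in $r^2$.

\paragraph{Fitting the working model.}
Although $\mb X$ is hidden, $\mb B(\bD)\bS$ can be recovered from observable moments. Set $\varrho(x,y,\sigma)=\{\Phi_2(x,y,\sigma)-\Phi(x)\Phi(y)\}/\phi(y)-\sigma\phi(x)$. Let $\mb G$ and $\mb H(\bD,\bS)$ be the $K\times J$ matrices with $j$th columns
\[
\frac{\Cov_\vartheta(\mb T,Y_{j,1})}{\phi(\Delta_{j,1})}\qquad\text{and}\qquad
\sum_{m,a}\varrho(\Delta_{m,a},\Delta_{j,1},\sigma_{mj})\mb A_{m,a}.
\]
Expanding the covariance gives
\begin{equation}\label{eq:G}
\mb G=\mb B(\bD)\bS+\mb H(\bD,\bS).
\end{equation}

\begin{algo}[Fit for class $k$]\label{alg:fit}
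The input is an estimate $\mb S$ of $\mb S_k$.
\begin{enumerate}
\item Let $\hat\pi$ be the top-left entry of $\mb S$. Regard $\mb S/\hat\pi$ as the second-moment matrix of $\mb F_k$, and write $\hat\EE$, $\hat\Cov$ for the implied moments of $(\mb Y,\mb T)$.
\item Clip each $\hat\EE Y_{j,a}$ to $[\Phi(-M),\Phi(M)]$, apply $\Phi^{-1}$, and sort within items. This gives $\hat\bD$.
\item Let $\hat\bS$ have unit diagonal. For $j\ne m$, let $\hat\sigma_{jm}$ minimize $|\Phi_2(\hat\Delta_{j,1},\hat\Delta_{m,1},\sigma)-\hat\EE[Y_{j,1}Y_{m,1}]|$ over $|\sigma|\le1-\delta_1$.
\item Let $\bS^\circ$ minimize $\|\bS-\hat\bS\|_{\max}$ over $\mathcal C$. Let $\hat{\mb G}$ have columns $\hat\Cov(\mb T,Y_{j,1})/\phi(\hat\Delta_{j,1})$. Let $\tilde\bS$ minimize, over $\bS\in\mathcal C$,
\[
\|\bS-\hat\bS\|_{\max}+\|\mb B(\hat\bD)\bS+\mb H(\hat\bD,\bS^\circ)-\hat{\mb G}\|_{\max}.
\]
\item Let $\hat\bmu$ be the projection of $\hat\EE\mb T$ on the ball of radius $r/2$ around $\bar{\mb d}_k$. Let $\hat\bG$ be the Frobenius projection of $\hat\Cov\,\mb T$ on $\{\mb I\preceq\bG\preceq2\mb I\}$.
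\end{enumerate}
Return $\hat\pi$, $\hat\bD$, $\hat\bS$ and the admissible parameter $\hat\vartheta=(\hat\bD,\tilde\bS,\hat\bmu,\hat\bG)$.
\end{algo}

\paragraph{The correction.}
Given $\mb S_1^{(t)},\ldots,\mb S_K^{(t)}$, compute their fits $(\hat\pi_k,\hat\vartheta_k)$ and update
\begin{equation}\label{eq:update}
\mb S_k^{(t+1)}=\mb S_k^{(0)}+\hat\pi_k\EE_{\hat\vartheta_k}[\mb F_k\mb F_k^\top]
-\sum_{k'}\hat\pi_{k'}\bar\EE_{\hat\vartheta_{k'}}[\ind(\mb T\in\mathcal B_k)\mb F_k\mb F_k^\top].
\end{equation}
The first expectation is explicit in terms of $\Phi$ and $\Phi_2$. The symbol $\bar\EE_\vartheta$ is an average over $\lceil KN\log N\rceil$ fresh simulated draws from $\PP_\vartheta$. We perform $\lceil\log N\rceil$ updates if $\kappa\le N$, and none otherwise. The final estimates $\hat\pi_k,\hat\bD_k,\hat\bS_k$ come from lines 1--3 of Algorithm~\ref{alg:fit} applied to the last iterate.

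\begin{proposition}\label{prop:corr}
Suppose Assumption~\ref{as:bdd}, \eqref{eq:pilot} and $\bar\lambda\ge2\lambda$ hold, and $N\ge c_0K\log(JK/\gamma)$. There is a constant $c_1$ such that, with $\tau_1=c_1\tau$ and conditional probability at least $1-\gamma/2$, for all $k$,
\begin{equation}\label{eq:rates}
|\hat\pi_k-\pi_k|\le\tau_1\sqrt{\pi_k/K},\qquad
\|\hat\bD_k-\bD_k\|_{\max}\le\tau_1,\qquad
\|\hat\bS_k-\bS_k\|_{\max}\le\tau_1 .
\end{equation}
\end{proposition}

The constant $c_1$ does not depend on $\lambda$ or $\kappa$. The separation used in this step is only $\rho^2\gtrsim\lambda\log(K\bar\kappa)$.

\subsection{Step 3: Learning the blocks and precision matrices}\label{sec:s3}

This step follows \citet{lee2026}. The estimated blocks are the connected components of the graph with edges $\{j,m\}$ such that $\max_k|\hat\sigma_{jm,k}|>\tau_1$. Given a bound $M_N'\ge\max_k\|\bO_k\|_1$, we apply CLIME \citep{cai2011} to each estimated diagonal block $\hat\bS_k^{(\ell)}$. That is, column $j$ minimizes $\|\bo\|_1$ subject to $\|\hat\bS_k^{(\ell)}\bo-\mb e_j\|_{\max}\le M_N'\tau_1$, where $\mb e_j$ is a coordinate vector. We average the result with its transpose and assemble the blocks into $\hat\bO_k$.

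\begin{proposition}\label{prop:blocks}
Suppose \eqref{eq:rates} holds and the blocks are $\epsilon_N$-connected with $\epsilon_N\ge2\tau_1$. Then the estimated partition is $\{V_1,\ldots,V_L\}$, and $\max_k\|\hat\bO_k-\bO_k\|_{\max}\le\tau_2:=2(M_N')^2\tau_1$.
\end{proposition}

The three propositions together give the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:bdd} and \ref{as:sep} hold, and let $\tau_1=c_1\sqrt{K\log(JK/\gamma)/N}$. With probability at least $1-\gamma$, after one relabeling of the classes, the following hold.
\begin{enumerate}[(a)]
\item The proportions, thresholds and correlation matrices satisfy \eqref{eq:rates}.
\item If the blocks are $\epsilon_N$-connected with $\epsilon_N\ge2\tau_1$, then $L$ and $\{V_1,\ldots,V_L\}$ are recovered exactly.
\item If also $\max_k\|\bO_k\|_1\le M_N'$, then $\max_k\|\hat\bO_k-\bO_k\|_{\max}\le\tau_2$. When all nonzero entries of the $\bO_k$ exceed $2\tau_2$ in absolute value, zeroing the estimated entries of size at most $\tau_2$ recovers every sign.
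\end{enumerate}
In addition, $\ell(\hat{\mb Z},\mb Z)\le Ne^{-c_2s^2}$ with probability at least $1-\gamma-e^{-c_2s^2}$. On this event all labels are correct if $c_2s^2>\log N$.
\end{theorem}

\begin{remark}[Comparison with Lee and Gu]
A correlation matrix has norm at most its dimension, so $\lambda\le\tilde J_{\max}$. Under \eqref{eq:old} with large enough constants, $D^2\ge KJ/N$ and hence $s^2\ge D^2/(2\lambda)\gtrsim K^2+\log N$. Assumption~\ref{as:sep} then holds with $\gamma=(JK)^{-1}$, even for $\kappa=\infty$. Theorem~\ref{thm:main} gives exact labels and their rates for the thresholds, correlations and precision matrices, under signal conditions of the same order. The frequencies of the exact labels give their rate for the proportions. So their main theorem is a special case.

The inclusion is strict. Take a bounded number of classes and blocks, with autoregressive correlations $(\pm1/2)^{|j-m|}$ inside each block. Then $\lambda\le3$ and we may take $\kappa=3$, so $D^2\gtrsim1+\sqrt{J/N}$ suffices. Condition \eqref{eq:old} fails for large $N$ whatever the thresholds are. Theorem~\ref{thm:main} also covers Remark~\ref{rem:bias} with $J\le N$ and $m$ a large constant, where consistent labeling is impossible.
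\end{remark}

\subsection{Computation}

The procedure uses two singular value decompositions, two $K$-center calls, $O(K\log N)$ semidefinite programs, and polynomially many Gaussian draws and evaluations of $\Phi$ and $\Phi_2$. Among symmetric matrices with unit diagonal, $\mathcal C$ contains the Frobenius ball of radius $1/2$ around $\mb I$ and lies in the ball of radius $J$. Hence the programs can be solved to additive accuracy $1/N$ in polynomial time. This accuracy suffices for all minimizations in Algorithm~\ref{alg:fit}: it replaces $\xi$ by $\xi+1/N$ in the conclusion of Lemma~\ref{lem:fit} below, and $1/N\le\tau$. The total running time is polynomial in $N$ and $J$.

\section{Optimality of the Separation and the Rate}\label{sec:lower}

Let $\mathcal P(\lambda,D,\epsilon)$ be the set of models with binary items, two equally likely classes and $\epsilon$-connected blocks such that
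\[
\|\bD_k\|_{\max}\le1,\qquad \|\bD_1-\bD_2\|=D,\qquad
\tfrac12\mb I\preceq\bS_k\preceq\lambda\mb I,\qquad |\sigma_{jm,k}|\le\tfrac12\quad(j\ne m).
\]
Define $s^2$ by \eqref{eq:new} with $K=2$ and this value of $\lambda$.

\begin{theorem}\label{thm:lower}
Let $J\ge32$, $2\le\lambda\le J/2$, $0<D^2\le J$, and
\[
\epsilon=\frac1{50}\min\left\{1,\ \sqrt{\frac{\log J}{N\min(1,s^2)}}\right\}.
\]
Every estimator of the block partition is wrong with probability at least $1/2$ at some model in $\mathcal P(\lambda,D,\epsilon)$. Likewise, every estimator of $(\bS_1,\bS_2)$ has entry-wise error at least $\epsilon$, under both labelings, with probability at least $1/2$ at some such model.
\end{theorem}

Suppose $\log J=o(N)$. If $s$ exceeds a constant, Theorem~\ref{thm:main} with $\kappa=2$ matches this bound. The minimax entry-wise error and the signal threshold for block recovery are then both of order $\sqrt{\log J/N}$. If $s\to0$, both are of strictly larger order. For these two-class models, the boundary for the oracle rate is therefore $s\asymp1$, that is,
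\[
D^2\asymp\lambda+\sqrt{\lambda J/N}.
\]

\section{Discussion}\label{sec:disc}

The dependence structure of a latent class graphical model can be learned at the known-label rate well before the labels themselves can be recovered. Several questions remain. We do not claim that the dependence on $K$ is optimal. The term $K$ in Assumption~\ref{as:sep} comes only from Step 1, and Proposition~\ref{prop:corr} would convert any better initialization into a better theorem. The term $\log\bar\kappa$ comes from the smoothing in Lemma~\ref{lem:stab}, and we do not know whether it is necessary. Finally, our results are theoretical. The constants are not optimized, and we have not studied the procedure numerically.

\newpage
\appendix
\begin{center}\Large Supplement\end{center}

Section~\ref{sup:lit} describes related work and the origin of the tools we use. Section~\ref{sup:main} proves the propositions and theorems, and Section~\ref{sup:lem} proves the lemmas.

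\section{Additional Related Work}\label{sup:lit}

\paragraph{Bias correction after classification}
The three-step methods of \citet{bolck2004} and \citet{vermunt2010} correct for misclassification when relating latent classes to external variables. They rely on those variables being conditionally independent of the items used to classify. Here the variables of interest are the items themselves, and they may all be dependent. Subtracting a simulated bias repeatedly, as in \eqref{eq:update}, is the iterative bootstrap of \citet{kuk1995}.

\paragraph{Overlapping Gaussian mixtures}
The closest precedent for Step 2 is \citet{regev2017}. For spherical Gaussians at separation $\sqrt{\log K}$, they refine rough centers by solving equations for moments restricted to cells around those centers. We take the idea of such cells from them. \citet{hardt2015} obtain entry-wise guarantees for two general Gaussians by reducing to low-dimensional marginals. \citet{hao2018} analyze a penalized EM-type algorithm for mixtures of Gaussian graphical models in Euclidean norms, starting near the truth. All three use Gaussian observations, whose projections are again Gaussian mixtures with few parameters. The law of a projection of ordinal responses depends on all thresholds and correlations, and Lemma~\ref{lem:stab} is what controls this dependence. Line 3 of Algorithm~\ref{alg:fit} is the classical tetrachoric inversion; see \citet{fan2017} for a high-dimensional analysis with one class.

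\paragraph{High-dimensional clustering}
Ratios of the form $s^2$, and the condition $s^2\gtrsim K$, are due to \citet{giraud2019}; see also \citet{ndaoud2022}. The former assume that the whitened noise has independent coordinates, which can fail here, so we prove Proposition~\ref{prop:pilot} directly. It uses the cross-data matrix of \citet{yata2010}. Both clustering papers compare with a supervised problem, and our lower bound borrows this device when it reveals all labels but one.

\paragraph{Thresholded Gaussian vectors}
Lemma~\ref{lem:subg} is a direct consequence of \citet{chen2015}. Smoothing a threshold by splitting off an independent Gaussian component appears in \citet[Lemma 4.5]{barber2018} and \citet{zou2026}, who use it to prove concentration. We combine it with the covariance-derivative identity of \citet{plackett1954} to compare two different laws.

\section{Proof of Main Results}\label{sup:main}

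\subsection{Proof of results from Section~\ref{sec:s1}}

\begin{lemma}\label{lem:rmt}
Let $\mb E$ have at most $n$ independent rows, each distributed as $\mb Y-\bt_k$ given $Z=k$ for some fixed $k$.
\begin{enumerate}[(a)]
\item For a fixed matrix $\mb V$ of rank at most $n$, $\|\mb E\mb V\|\lesssim\sqrt{\lambda n}\|\mb V\|$ with probability at least $1-e^{-2n}$.
\item $\|\mb E\|^2\lesssim J+\lambda n$ with probability at least $1-e^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
The events discarded below have total probability $\lesssim Ke^{-cN/K}$, which is at most $\gamma/2$ for large $c_0$. By Chernoff's bound, we may assume that each of the six groups of size $n$ has between $n\pi_k/2$ and $2n\pi_k$ members of class $k$, and that $I_3$ has at least $\delta_3N/(6K)$, for every $k$. Fix one run.

\emph{The embedding.} Condition on the labels of the first two groups. For $i=1,2$, write $\mb Y^{(i)}=\mb M_i+\mb E_i$, where $\mb M_i$ is the conditional mean. Let $\bP_0$ project on the span of $\bt_1,\ldots,\bt_K$. Put
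\[
\mb Q_i=\mb Y^{(i)}\bP_0=\mb M_i+\mb E_i\bP_0,\qquad
\bP=\hat{\mb U}\hat{\mb U}^\top,\qquad h=\lambda n+\sqrt{\lambda nJ}.
\]
Lemma~\ref{lem:rmt}, applied conditionally on $\mb E_2$ for the last bound, gives
\[
\|\mb E_i\bP_0\|^2\lesssim\lambda n,\qquad \|\mb E_2\|^2\lesssim J+\lambda n,\qquad
\|\mb E_1(\mb I-\bP_0)\mb E_2^\top\|\lesssim h.
\]
We have $\mb Y^{(1)}\mb Y^{(2)\top}=\mb Q_1\mb Q_2^\top+\mb E_1(\mb I-\bP_0)\mb E_2^\top$, and the first term has rank at most $K$. So the $(K+1)$th singular value of the left side is $\lesssim h$, and therefore $\|\mb Q_1\mb Q_2^\top(\mb I-\bP)\|\lesssim h$.

The class counts give $\|\mb M_2\mb v\|\le2\|\mb M_1\mb v\|$ for all $\mb v$. Hence $\|\mb Q_2\mb v\|\lesssim\|\mb Q_1\mb v\|+\sqrt{\lambda n}\|\mb v\|$. For a unit vector $\mb x$ with $\bP\mb x=\mb 0$, take $\mb v=\mb Q_2^\top\mb x$ to get $\|\mb v\|^2\le\|\mb Q_2\mb v\|\lesssim h+\sqrt{\lambda n}\|\mb v\|$. Thus
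\begin{equation}\label{eq:Q2}
\|\mb Q_2^\top(\mb I-\bP)\|^2\lesssim h.
\end{equation}

Fix $k\ne k'$ and let $\mb u=\bt_k-\bt_{k'}$. The difference of the averaging vectors of the two classes is a vector $\mb b\in\R^n$ with $\mb M_2^\top\mb b=\mb u$ and $\|\mb b\|^2\lesssim K/n$. The vector $\mb w=\mb Y^{(2)\top}\bP\mb b$ lies in the row space of $\mb P$, and
\[
\bP_0\mb w-\mb u=\bP_0\mb E_2^\top\mb b-\mb Q_2^\top(\mb I-\bP)\mb b,\qquad
(\mb I-\bP_0)\mb w=(\mb I-\bP_0)\mb E_2^\top\bP\mb b.
\]
Since $s^2\ge c_0K$, we have $D^2\ge c_0\lambda K$ and $D^4\ge c_0\lambda K^2J/N$. By \eqref{eq:Q2}, $\|\bP_0\mb w-\mb u\|^2\lesssim hK/n\lesssim D^2/\sqrt{c_0}$, which is at most $\|\mb u\|^2/4$ for large $c_0$. Also $\|(\mb I-\bP_0)\mb w\|^2\lesssim KJ/N+\lambda K$. It follows that $\mb u^\top\mb w\ge\|\mb u\|^2/2$ and
\begin{equation}\label{eq:sep}
\|\mb P\mb u\|^2\ge\frac{(\mb u^\top\mb w)^2}{\|\mb w\|^2}
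\gtrsim\frac{\|\mb u\|^4}{\|\mb u\|^2+KJ/N}\gtrsim\lambda s^2 .
\end{equation}

\emph{The centers.} The third group is independent of $\mb P$. By Lemma~\ref{lem:subg} and a $1/2$-net of the unit sphere of $\R^K$, there is $r_0\asymp\sqrt{\lambda K}$ with $\PP(\|\mb P(\mb Y-\bt_Z)\|>r_0\mid\mb P)\le\delta_3/(16K)$. By Chernoff's bound, we may assume that at most $n_0$ points are farther than $r_0$ from their class mean. Each class has more than $2n_0$ points, so more than $n_0$ of them lie within $r_0$ of its mean. Hence $K$ balls of radius $2r_0$ centered at input points cover all but $n_0$ points, and the output centers do so with radius $6r_0$.

In each class, some covered point is within $r_0$ of the mean. So each $\mb P\bt_k$ is within $7r_0$ of an output center. By \eqref{eq:sep}, the minimum distance $\rho_0$ between the $\mb P\bt_k$ is at least $100r_0$ for large $c_0$. These $K$ centers are therefore distinct, and $\rho\ge\rho_0-14r_0\ge\max(84r_0,\rho_0/2)$. This proves \eqref{eq:pilot} and $\rho^2\gtrsim\lambda s^2$. Let $\mathcal E$ be the event that both runs satisfy these two bounds and that the count bound for $I_3$ holds.

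\emph{The labels.} Such a run mislabels an independent individual of class $k$ only if $\mb P(\mb Y-\bt_k)$ has inner product at least $\rho/3$ with one of $K-1$ fixed unit vectors. By Lemma~\ref{lem:subg}, this has probability at most $Ke^{-cs^2}$. Let $m$ be the number of individuals in $I_3$ mislabeled by either run. On $\mathcal E$, the correct matching has at most $m$ disagreements, and every other has at least $\delta_3N/(6K)-m$. By Markov's inequality, the probability that $\mathcal E$ holds and the matching is wrong is $\lesssim K^2e^{-cs^2}$. Thus $\EE[\ell(\hat{\mb Z},\mb Z)\ind(\mathcal E)]\lesssim NK^2e^{-cs^2}$. The prefactor is absorbed because $s^2\ge c_0K$.
\end{proof}

\subsection{Proof of results from Section~\ref{sec:s2}}

We take $c_3$ large enough that $r\ge2$. Apart from this, the constants in the next lemma do not depend on $c_3$.

\begin{lemma}\label{lem:fit}
Suppose the input of Algorithm~\ref{alg:fit} satisfies $\|\mb S-\mb S_k\|_{\max}\le\pi_k\xi$ with $\xi\le1/2$. Then $\|\hat\bD-\bD_k\|_{\max}+\|\hat\bS-\bS_k\|_{\max}\lesssim\xi$ and $\dist(\hat\vartheta,\vartheta_k)\lesssim Kr^2\xi$.
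\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:corr}]
Define $\boldsymbol\Psi_{kk'}=\{\ind(\mb T\in\mathcal B_k)-\ind(k=k')\}\mb F_k\mb F_k^\top$. Then
\begin{equation}\label{eq:bias}
\EE\mb S_k^{(0)}=\mb S_k+\sum_{k'}\pi_{k'}\EE_{\vartheta_{k'}}\boldsymbol\Psi_{kk'} .
\end{equation}

\emph{Size of the bias.} Let $\vartheta$ be admissible with $\|\bmu-\bar{\mb d}_{k'}\|\le r/2$. This includes $\vartheta_{k'}$, any fit for class $k'$, and the segment between them. By \eqref{eq:W}, $\EE_\vartheta e^{\mb u^\top(\mb T-\bmu)}\le e^{9\|\mb u\|^2/8}$. If $\mb T\notin\mathcal B_{k'}$, then $\mb u^\top(\mb T-\bmu)\ge r/2$ for one of fewer than $3K$ unit vectors $\mb u$: a signed coordinate vector, or the direction from $\bar{\mb d}_{k'}$ to another center. So
\[
\PP_\vartheta(\mb T\notin\mathcal B_{k'})\le3Ke^{-r^2/18}.
\]
Each entry of $\boldsymbol\Psi_{kk'}$ has the form $f(\mb T)\chi(\mb R)$ of Lemma~\ref{lem:stab}, with $f=0$ on $\mathcal B_{k'}$. If $k\ne k'$, then $|f|\le1$. If $k=k'$, then $|f|$ is bounded by the absolute value of a product of at most two coordinates of $(\mb T-\bar{\mb d}_{k'})/r$. In both cases $\EE_\vartheta f(\mb T)^4\lesssim1$, and Cauchy--Schwarz gives
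\begin{equation}\label{eq:leak}
\{\EE_\vartheta f(\mb T)^2\}^{1/2}\lesssim\eta:=Ke^{-r^2/72}=K(K\bar\kappa)^{-c_3/72}.
\end{equation}
We take $c_3\ge144$, so that $\eta\le1/K\lesssim\pi_k$.

\emph{Random errors.} The entries of $\ind(\mb T\in\mathcal B_k)\mb F_k\mb F_k^\top$ lie in $[-1,1]$. Under the true mixture their second moments are at most $\PP(\mb T\in\mathcal B_k)\le\pi_k+3\eta\lesssim\pi_k$. Bernstein's inequality and a union bound give, with probability at least $1-\gamma/4$,
\[
\|\mb S_k^{(0)}-\EE\mb S_k^{(0)}\|_{\max}\lesssim\tau\sqrt{\pi_k/K}+\tau^2/K\lesssim\tau\sqrt{\pi_k/K}\qquad\text{for all }k.
\]
Apply Hoeffding's inequality to each simulated average, conditionally on the past. With probability at least $1-\gamma/4$, all of them have entry-wise error $\lesssim\tau/K$ in all updates. We work on these two events.

\emph{Contraction.} Let $\xi_t=\max_k\sqrt{K/\pi_k}\,\|\mb S_k^{(t)}-\mb S_k\|_{\max}$. Note that $\sqrt{K/\pi_k}\lesssim K$ and $\|\mb S_k^{(t)}-\mb S_k\|_{\max}\le\pi_k\xi_t/\sqrt{\delta_3}$. By \eqref{eq:bias} and \eqref{eq:leak},
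\begin{equation}\label{eq:xi0}
\xi_0\le c_4(\tau+K\eta).
\end{equation}
Suppose $\kappa\le N$ and $\xi_t\le\sqrt{\delta_3}/2$. Then Lemma~\ref{lem:fit} applies, and the $\hat\pi_{k'}$ are positive with sum at most $3/2$. By \eqref{eq:update} and \eqref{eq:bias}, up to a simulation error $\lesssim\tau/K$ in each entry,
\begin{align*}
\mb S_k^{(t+1)}-\mb S_k={}&\mb S_k^{(0)}-\EE\mb S_k^{(0)}
+\sum_{k'}(\pi_{k'}-\hat\pi_{k'})\EE_{\hat\vartheta_{k'}}\boldsymbol\Psi_{kk'}\\
&+\sum_{k'}\pi_{k'}\big(\EE_{\vartheta_{k'}}\boldsymbol\Psi_{kk'}-\EE_{\hat\vartheta_{k'}}\boldsymbol\Psi_{kk'}\big).
\end{align*}
The entries of the first sum are $\lesssim\eta\xi_t$ by \eqref{eq:leak}. Those of the second are $\lesssim_*r^2\eta\xi_t$ by Lemmas~\ref{lem:stab} and \ref{lem:fit} and \eqref{eq:leak}. After enlarging $c_4$,
\begin{equation}\label{eq:rec}
\xi_{t+1}\le c_4\tau+c_4(K\bar\kappa)^{m_0}r^2\eta\,\xi_t ,
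\end{equation}
where $c_4$ and $m_0$ do not depend on $c_3$.

Since $K\bar\kappa\ge4$, we can fix $c_3$ so that the coefficient of $\xi_t$ in \eqref{eq:rec} is at most $1/4$ and $c_4K\eta\le\sqrt{\delta_3}/(4\bar\kappa)$. For large $c_0$, also $c_4\tau\le\sqrt{\delta_3}/4$. If $\kappa\le N$, induction shows that $\xi_t\le\sqrt{\delta_3}/2$ throughout and $\xi_t\le2c_4\tau+4^{-t}\xi_0$. At $t=\lceil\log N\rceil$ this is $\lesssim\tau$. If $\kappa>N$, then $\bar\kappa=N$ and \eqref{eq:xi0} already gives $\xi_0\lesssim\tau+1/N\lesssim\tau$. In either case, the top-left entry gives the bound for $\hat\pi_k$, and Lemma~\ref{lem:fit} gives the other two.
\end{proof}

\subsection{Proof of results from Section~\ref{sec:s3}}

\begin{proof}[Proof of Proposition~\ref{prop:blocks}]
The arguments are those of \citet{lee2026} and \citet{cai2011}. By \eqref{eq:rates}, the estimated graph has no edge between blocks and contains every pair with $\max_k|\sigma_{jm,k}|>2\tau_1$. So its components are the blocks.

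Fix a class and a block, and drop their indices. The true column $\bo=\bO\mb e_j$ is feasible, so the minimizer satisfies $\|\hat\bo\|_1\le M_N'$. Then $\|\bS\hat\bo-\mb e_j\|_{\max}\le2M_N'\tau_1$. Since $\hat\bo-\bo=\bO(\bS\hat\bo-\mb e_j)$, its entries are at most $\tau_2$ in absolute value. Symmetrizing preserves this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The constant $c_3$ was fixed before $c_0$. By Proposition~\ref{prop:pilot}, with probability at least $1-\gamma/2$ the run on $I_1$ satisfies \eqref{eq:pilot} and $\rho^2\gtrsim c_0\lambda\log(K\bar\kappa)$. For large $c_0$ this gives $\bar\lambda\ge2\lambda$. These properties depend only on $I_1$, so Proposition~\ref{prop:corr} yields (a). Proposition~\ref{prop:blocks} yields (b) and the error bound in (c), which implies the sign statement. The bound on $\ell(\hat{\mb Z},\mb Z)$ follows from Proposition~\ref{prop:pilot} and Markov's inequality.
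\end{proof}

\subsection{Proof of results from Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Construction.} Index the classes by $z=\pm1$. Let $b=\lfloor\lambda\rfloor$, $q=\lfloor J/(2b)\rfloor$ and $h^2=D^2/(2qb)$. Then $J/4\le qb\le J/2$ and $h^2\le2D^2/J\le2$. Draw $\mb v$ uniformly from $\{-h,h\}^q$. The first $qb$ items form $q$ blocks of size $b$, with all within-block correlations equal to $1/2$. In class $z$, the items of block $\ell$ have threshold $-zv_\ell/\sqrt2$.

All other items have threshold zero. Among them, fix $J'=\lfloor J/4\rfloor\ge8$ disjoint pairs. Under hypothesis $m\in[J']$, pair $m$ has correlation $2\epsilon z$, and all remaining correlations vanish. Each of these models belongs to $\mathcal P(\lambda,D,\epsilon)$. The block partition determines $m$, and so does any estimate of $(\bS_1,\bS_2)$ with entry-wise error below $\epsilon$. It suffices to show that $m$ cannot be identified.

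In block $\ell$, write $X_j=(U_\ell+U_j')/\sqrt2$ with independent standard normal variables. The first $qb$ responses of individual $i$ can then be simulated from $\mb G_i=\mb U_i+z_i\mb v$ without knowing any parameter. We may therefore replace these responses by $\mb G_i$. Let $\PP_m$ be the law of the resulting sample, averaged over $\mb v$, and let $\PP_0$ be the same law with no correlated pair.

\emph{Information bound.} Under $\PP_m$, let $B_i$ be the product of the two latent signs in pair $m$, which is observed. Then $\EE[B_i\mid z_i]=\beta z_i$ with $\beta=(2/\pi)\arcsin(2\epsilon)\le2\epsilon$. The sample is equivalent to $(\mb G_i,B_i)_{i\le N}$ together with independent fair signs, and the $B_i$ are marginally independent fair signs. Write $I$ for mutual information and $\mathcal O=(\mb G_{1:N},z_{2:N})$. The chain rule, data processing and symmetry give
\[
\mathrm{KL}(\PP_m\|\PP_0)=I(B_{1:N};\mb G_{1:N})=\sum_iI(B_i;\mb G_{1:N},B_{1:i-1})\le N\,I(B_1;\mathcal O).
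\]
For any fair sign $B$, Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
\[
\tfrac12\EE[\EE(B\mid\mathcal O)^2]\le I(B;\mathcal O)\le\EE[\EE(B\mid\mathcal O)^2].
\]
Since $\EE(B_1\mid\mathcal O)=\beta\,\EE(z_1\mid\mathcal O)$, we obtain $I(B_1;\mathcal O)\le\beta^2\min\{1,2I(z_1;\mathcal O)\}$.

The data $(\mb G_i,z_i)_{i\ge2}$ are independent of $z_1$. Given these data, the signs of the $v_\ell$ are independent with means $u_\ell=\tanh(h\sum_{i\ge2}z_iG_{i\ell})$. Given also $z_1$, the coordinates $G_{1\ell}$ are independent, with densities $1+z_1u_\ell\tanh(hx)$ relative to $Q=\frac12\mathcal N(h,1)+\frac12\mathcal N(-h,1)$. If $y$ is normal with mean $\pm a$ and variance $a$, then $\EE\tanh^2y\le\min(1,a+a^2)\le\min(1,2a)$. Using $Q^{\otimes q}$ as a reference law and $\mathrm{KL}\le\chi^2$ in each coordinate,
\begin{align*}
I(z_1;\mathcal O)&\le q\,\EE[u_1^2]\,\EE_Q\tanh^2(hx)\le2qh^2\min(1,2Nh^2)\\
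&\le\frac{2D^2}{\lambda}\min\Big(1,\frac{4ND^2}{J}\Big)\le18s^2 .
\end{align*}
The last step uses $\min(1,4x)\le9x/(x+2)$ with $x=ND^2/J$.

Thus $\mathrm{KL}(\PP_m\|\PP_0)\le144N\epsilon^2\min(1,s^2)\le\frac1{12}\log J\le\frac16\log J'$. By Fano's inequality, any estimator of a uniformly drawn $m$ errs with probability at least $1-\frac16-\log2/\log J'\ge\frac12$.
\end{proof}

\section{Proof of Lemmas}\label{sup:lem}

\begin{proof}[Proof of Lemma~\ref{lem:subg}]
Theorem 1(i) of \citet{chen2015} implies the following. If $\mb X\sim\mathcal N(\mb 0,\bS)$ has unit variances and $\bS\preceq\lambda_0\mb I$, then $\EE\prod_jg_j(X_j)\le\prod_j\{\EE g_j(X_j)^{\lambda_0}\}^{1/\lambda_0}$ for nonnegative measurable $g_j$. Write $\mb v^\top(\mb Y-\EE\mb Y)=\sum_jf_j(X_j)$. Each $f_j$ is centered, and its range has length at most $\sum_a|v_{j,a}|\le(C_{\max}\sum_av_{j,a}^2)^{1/2}$. Take $g_j=e^{f_j}$ and $\lambda_0=\|\bS\|$, and apply Hoeffding's lemma to each factor.
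\end{proof}

The next two proofs use the weights $\alpha_j=\sum_a\|\mb A_{j,a}\|$. From $C_{\max}\bar\lambda\|\mb A\|^2\le1$, $\bar\lambda\ge1$ and $\|\mb A\|_F^2\le K\|\mb A\|^2$, we get
\begin{equation}\label{eq:alpha}
\alpha_j\le\sqrt{C_{\max}},\qquad \bar\lambda\sum_j\alpha_j^2\le K .
\end{equation}
For $\bS\in\mathcal C$, we have $\sum_m\sigma_{mj}^2=(\bS^2)_{jj}\le\bar\lambda$. By Cauchy--Schwarz, and because $\phi$ is 1-Lipschitz,
\begin{equation}\label{eq:row}
\sum_m\alpha_m|\sigma_{mj}|\le\sqrt K,\qquad
\|\{\mb B(\bD)-\mb B(\bD')\}\bS\|_{\max}\le\sqrt K\,\|\bD-\bD'\|_{\max}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $\xi=\dist(\vartheta,\vartheta')$ and $\vartheta_t=(1-t)\vartheta+t\vartheta'$, which is admissible for $t\in[0,1]$. Write $\EE_t$ for $\EE_{\vartheta_t}$, and use a dot for derivatives in $t$. Note that $\dot\sigma_{jj}=0$. We bound the derivative of $\EE_t[f(\mb T)\chi(\mb R)]$.

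\paragraph{Step 0. Smoothing the thresholds.}
Let $\nu=1/(2\kappa)$. Write $\mb X=\mb U+\sqrt\nu\,\mb U'$, where $\mb U\sim\mathcal N(\mb 0,\bS_t-\nu\mb I)$ and $\mb U'$ is an independent standard normal vector. Given $\mb U$, the responses are independent, and $R_j=a$ has probability $q_{j,a}(t,U_j)$, where
\[
q_{j,a}(t,u)=\Phi\Big(\frac{\Delta_{j,a}(t)-u}{\sqrt\nu}\Big)-\Phi\Big(\frac{\Delta_{j,a-1}(t)-u}{\sqrt\nu}\Big).
\]
Uniformly in $t$ and $u$,
\[
|\partial_uq_{j,a}|+|\partial_u^2q_{j,a}|\lesssim_*1,\qquad
|\partial_tq_{j,a}|+|\partial_u\partial_tq_{j,a}|\lesssim_*\xi.
\]
We have $\mb W=\sum_j\mb w_j(R_j)$ with $\mb w_j(a)=\sum_{a'\ge a}\mb A_{j,a'}$. Both $\|\mb w_j(a)\|$ and $\|\mb w_j(a)-\mb w_j(a')\|$ are at most $\alpha_j$. Define the following functions of $\mb U$:
\begin{gather*}
\mb g_j=\sum_a\partial_uq_{j,a}(t,U_j)\mb w_j(a),\qquad
\mb h_j=\sum_a\partial_tq_{j,a}(t,U_j)\mb w_j(a),\\
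\mb h=\sum_j\mb h_j,\qquad \mb L_j=\sum_m\dot\sigma_{jm}\mb g_m,\qquad
\mb Q=\sum_{j,m}\dot\sigma_{jm}\mb g_j\mb g_m^\top .
\end{gather*}

\paragraph{Step 1. Fluctuation bounds.}
We claim that
\begin{equation}\label{eq:fluct}
\EE_t\|\mb h-\EE_t\mb h\|^2+\max_j\EE_t\|\mb L_j\|^2+\EE_t\|\mb Q-\EE_t\mb Q\|_F^2\lesssim_*\xi^2 .
\end{equation}
Since $\Cov\mb U\preceq\bar\lambda\mb I$, the Gaussian Poincar\'e inequality gives $\operatorname{Var}F(\mb U)\le\bar\lambda\sum_m\EE(\partial_mF)^2$ for smooth $F$. The derivatives of $\mb h$ and $\mb L_j$ in $U_m$ have norm $\lesssim_*\xi\alpha_m$. By \eqref{eq:alpha}, both vectors have total variance $\lesssim_*\xi^2$.

Next we bound the mean of $\mb L_j$. Differentiate
\[
\EE\sum_aq_{j,a}(t,U_j+x)\mb w_j(a)=\sum_a\Phi(\Delta_{j,a}(t)-x)\mb A_{j,a}
\]
at $x=0$. This shows that $-\EE_t\mb g_j$ is the $j$th column of $\mb B_t:=\mb B(\bD_t)$. So $-\EE_t\mb L_j$ is the $j$th column of
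\[
\mb B_t(\bS'-\bS)=(\mb B_1\bS'-\mb B_0\bS)+(\mb B_t-\mb B_1)\bS'-(\mb B_t-\mb B_0)\bS .
\]
By the definition of $\xi$ and \eqref{eq:row}, its entries are at most $(1+2\sqrt K)\xi$ in absolute value. Hence $\EE_t\|\mb L_j\|^2\lesssim_*\xi^2$.

Finally, $\partial_j\mb Q=(\partial_j\mb g_j)\mb L_j^\top+\mb L_j(\partial_j\mb g_j)^\top$ and $\|\partial_j\mb g_j\|\lesssim_*\alpha_j$. A second use of the Poincar\'e inequality gives
\[
\EE_t\|\mb Q-\EE_t\mb Q\|_F^2\lesssim_*\bar\lambda\sum_j\alpha_j^2\,\EE_t\|\mb L_j\|^2\lesssim_*\xi^2 .
\]

\paragraph{Step 2. The derivative for a smooth function.}
Let $\psi:\R^K\to\R$ be smooth and independent of $t$. Put
\[
\psi^\sharp(\mb x)=\max_{0\le d\le4}\ \sup_{\|\mb v\|\le2\sqrt{C_{\max}}}\|\nabla^d\psi(\mb x+\mb v)\|,
\]
where derivatives are measured in the operator norm of multilinear forms. Writing $\chi$ for $\chi(\mb R)$, we claim that
\begin{equation}\label{eq:deriv}
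\begin{split}
\Big|\frac d{dt}\EE_t[\psi(\mb W)\chi]-\big\langle\EE_t\mb h,\EE_t[\nabla\psi(\mb W)\chi]\big\rangle
-\tfrac12\big\langle\EE_t\mb Q,\EE_t[\nabla^2\psi(\mb W)\chi]\big\rangle\Big|\\
\lesssim_*\xi\{\EE_t\psi^\sharp(\mb W)^2\}^{1/2}.
\end{split}
\end{equation}

Fix $\mb U$. For a response pattern $\mb y$, let $\mb y^{j\to a}$ be $\mb y$ with its $j$th entry replaced by $a$. On functions $F(\mb x,\mb y)$ with $\mb x\in\R^K$, define
\[
\mathsf D_jF(\mb x,\mb y)=\sum_a\partial_uq_{j,a}(t,U_j)\,F\big(\mb x+\mb w_j(a)-\mb w_j(y_j),\ \mb y^{j\to a}\big).
\]
Define $\mathsf D_j^0$ in the same way with $\partial_t$ in place of $\partial_u$. Operators with different indices commute, and all commute with $\nabla=\nabla_{\mb x}$.

Take $F(\mb x,\mb y)=\psi(\mb x)\chi(\mb y)$. The conditional mean of $F(\mb W,\mb R)$ given $\mb U$ is
\[
\bar F(t,\mb U)=\sum_{\mb y}F\Big(\sum_j\mb w_j(y_j),\mb y\Big)\prod_jq_{j,y_j}(t,U_j).
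\]
By the product rule, $\partial_t\bar F$ is the conditional mean of $\sum_j\mathsf D_j^0F(\mb W,\mb R)$. For $j\ne m$, $\partial_j\partial_m\bar F$ is the conditional mean of $\mathsf D_j\mathsf D_mF(\mb W,\mb R)$. The Gaussian covariance-derivative identity reads $\frac d{dt}\EE_t\bar F=\EE_t\partial_t\bar F+\frac12\sum_{j,m}\dot\sigma_{jm}\EE_t\partial_j\partial_m\bar F$. Therefore
\[
\frac d{dt}\EE_tF(\mb W,\mb R)=\EE_t[\mathsf GF(\mb W,\mb R)],\qquad
\mathsf G=\sum_j\mathsf D_j^0+\frac12\sum_{j\ne m}\dot\sigma_{jm}\mathsf D_j\mathsf D_m .
\]
Introduce the remainders $\mathsf N_j=\mathsf D_j-\mb g_j^\top\nabla$ and $\mathsf N_j^0=\mathsf D_j^0-\mb h_j^\top\nabla$. Expanding gives the exact identity
\begin{equation}\label{eq:gen}
\mathsf G=\mb h^\top\nabla+\frac12\langle\mb Q,\nabla^2\rangle+\sum_j\mathsf N_j^0
+\sum_j\mb L_j^\top\mathsf N_j\nabla+\frac12\sum_{j\ne m}\dot\sigma_{jm}\mathsf N_j\mathsf N_m .
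\end{equation}

If a function $F'$ does not depend on $y_j$, then $\sum_a\partial_uq_{j,a}=0$ gives, with $\mb v_a=\mb w_j(a)-\mb w_j(y_j)$,
\[
\mathsf N_jF'(\mb x,\mb y)=\sum_a\partial_uq_{j,a}\big\{F'(\mb x+\mb v_a,\mb y)-F'(\mb x,\mb y)-\mb v_a^\top\nabla F'(\mb x,\mb y)\big\}.
\]
By Taylor's theorem,
\begin{equation}\label{eq:taylor}
|\mathsf N_jF'(\mb x,\mb y)|\lesssim_*\alpha_j^2\max_{d\le2}\ \sup_{\|\mb v\|\le\alpha_j,\ \mb y'}\|\nabla^dF'(\mb x+\mb v,\mb y')\|.
\end{equation}
For arbitrary $F'$, the same bound holds with $1$ in place of $\alpha_j^2$, directly from the definition. Both bounds hold for $\mathsf N_j^0$ with an extra factor $\xi$.

Let $\omega_j=1$ for the at most two items on which $\chi$ depends, and $\omega_j=\alpha_j^2$ otherwise. By \eqref{eq:alpha}, $\sum_j\omega_j\le K+2$. If $\chi$ does not depend on $y_j$, then neither does $\mathsf N_mF$ for $m\ne j$. Applying \eqref{eq:taylor} once or twice, and commuting $\nabla$ with $\mathsf N_m$, we obtain pointwise
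\[
|\mathsf N_j^0F|\lesssim_*\xi\omega_j\psi^\sharp,\qquad
\|\mathsf N_j\nabla F\|\lesssim_*\omega_j\psi^\sharp,\qquad
|\mathsf N_j\mathsf N_mF|\lesssim_*\omega_j\omega_m\psi^\sharp\quad(j\ne m).
\]
So the last three terms of \eqref{eq:gen}, applied to $F$, are $\lesssim_*(\xi+\sum_j\omega_j\|\mb L_j\|)\psi^\sharp(\mb W)$ in absolute value. Replacing $\mb h$ and $\mb Q$ by their means in the first two terms costs $\lesssim_*(\|\mb h-\EE_t\mb h\|+\|\mb Q-\EE_t\mb Q\|_F)\psi^\sharp(\mb W)$. Cauchy--Schwarz and \eqref{eq:fluct} now give \eqref{eq:deriv}.

\paragraph{Step 3. Identifying the leading coefficients.}
Let $\mb m_t=\EE_t\mb W$ and $\mb V_t=\Cov_t\mb W$. The marginal law of each $U_j$ does not depend on $t$, so $\dot{\mb m}_t=\EE_t\mb h$. Fix $t_0$ and apply \eqref{eq:deriv} at $t=t_0$ with $\chi=1$ and $\psi(\mb x)=(\mb x-\mb m_{t_0})_i(\mb x-\mb m_{t_0})_{i'}$. The derivative is the $(i,i')$ entry of $\dot{\mb V}_{t_0}$. The gradient term vanishes, and the Hessian term is the $(i,i')$ entry of $\EE_{t_0}\mb Q$. Also $\EE_{t_0}\psi^\sharp(\mb W)^2\lesssim K^2$ by \eqref{eq:W}. Hence, for all $t$,
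\begin{equation}\label{eq:ident}
\dot{\mb m}_t=\EE_t\mb h,\qquad \|\dot{\mb V}_t-\EE_t\mb Q\|_{\max}\lesssim_*\xi .
\end{equation}

\paragraph{Step 4. Cancellation.}
We have $\EE_t[f(\mb T)\chi]=\EE_t[\psi_t(\mb W)\chi]$, where
\[
\psi_t(\mb x)=\EE f\big(\mb x+\bmu_t-\mb m_t+(\bG_t-\mb V_t)^{1/2}\bz\big).
\]
Since $\bG_t-\mb V_t\succeq\frac34\mb I$, this function is smooth in $(t,\mb x)$ and satisfies
\[
\partial_t\psi_t=(\dot\bmu-\dot{\mb m}_t)^\top\nabla\psi_t+\tfrac12\langle\dot\bG-\dot{\mb V}_t,\nabla^2\psi_t\rangle .
\]
The vector $\mb W$ takes finitely many values, so the derivative of $\EE_t[\psi_t(\mb W)\chi]$ is $\EE_t[\partial_t\psi_t(\mb W)\chi]$ plus the derivative in \eqref{eq:deriv} with $\psi=\psi_t$ held fixed. In the sum, the gradient has coefficient $\dot\bmu-\dot{\mb m}_t+\EE_t\mb h$, and the Hessian has coefficient $\frac12(\dot\bG-\dot{\mb V}_t+\EE_t\mb Q)$. By \eqref{eq:ident}, all their entries are $\lesssim_*\xi$. Thus
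\begin{equation}\label{eq:final}
\Big|\frac d{dt}\EE_t[f(\mb T)\chi]\Big|\lesssim_*\xi\{\EE_t\psi_t^\sharp(\mb W)^2\}^{1/2}.
\end{equation}

It remains to bound $\psi_t^\sharp$. Let $\mb C=\bG_t-\mb V_t$ and $\mb z\sim\mathcal N(\mb 0,\mb C)$. A change of measure gives
\[
\psi_t(\mb x+\mb v)=\EE\Big[f(\mb x+\bmu_t-\mb m_t+\mb z)\exp\big(\mb v^\top\mb C^{-1}\mb z-\tfrac12\mb v^\top\mb C^{-1}\mb v\big)\Big].
\]
Let $\|\mb v\|\le2\sqrt{C_{\max}}$, and differentiate the exponential at most four times in $\mb v$ along unit vectors $\mb u_i$. This multiplies it by a polynomial of degree at most four, with bounded coefficients, in the variables $\mb u_i^\top\mb C^{-1}\mb z$. These are Gaussian with variance at most $4/3$, so the product has second moment $\lesssim1$. By Cauchy--Schwarz, $\psi_t^\sharp(\mb x)^2\lesssim\EE f(\mb x+\bmu_t-\mb m_t+\mb z)^2$. Hence $\EE_t\psi_t^\sharp(\mb W)^2\lesssim\EE_tf(\mb T)^2$. Integrating \eqref{eq:final} over $t\in[0,1]$ proves the lemma.
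\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rmt}]
(a) For unit vectors $\mb x,\mb y$, Lemma~\ref{lem:subg} and independence show that $\mb x^\top\mb E\mb V\mb y$ is sub-Gaussian with variance proxy $\lesssim\lambda\|\mb V\|^2$. We may restrict $\mb y$ to the row space of $\mb V$. A union bound over two $1/4$-nets, each of size at most $9^n$, gives the claim.

(b) For a set $S$ of rows, let $\mb E_S$ be $\mb E$ with the other rows set to zero. The off-diagonal part of $\mb E\mb E^\top$ is four times the average of $\mb E_S\mb E_{S^c}^\top$ over all $S$. Apply (a) conditionally on $\mb E_{S^c}$ and take a union bound. With probability at least $1-2^ne^{-2n}$, all these products have norm $\lesssim\sqrt{\lambda n}\|\mb E\|$. The diagonal entries of $\mb E\mb E^\top$ are at most $p$. So $\|\mb E\|^2\le p+c\sqrt{\lambda n}\|\mb E\|$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
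In class $k$, each coordinate of $(\mb T-\bar{\mb d}_k)/r$ has second moment at most $1/16+5/(4r^2)\le1$. So the entries of $\mb S_k/\pi_k$ lie in $[-1,1]$. Since $|\hat\pi-\pi_k|\le\pi_k\xi\le\pi_k/2$, we get $\|\mb S/\hat\pi-\mb S_k/\pi_k\|_{\max}\le4\xi$. The implied entry-wise errors are therefore $\lesssim\xi$ for the first two moments of $\mb Y$, $\lesssim r\xi$ for $\EE\mb T$ and $\Cov(\mb T,\mb Y)$, and $\lesssim r^2\xi$ for $\Cov\mb T$.

\emph{Lines 2 and 3.} The function $\Phi^{-1}$ is Lipschitz on $[\Phi(-M),\Phi(M)]$. Neither clipping nor sorting increases the maximum error, because the true thresholds are bounded and sorted. So $\|\hat\bD-\bD_k\|_{\max}\lesssim\xi$. As $\Phi_2$ is Lipschitz in its first two arguments, the objective in line 3 is $\lesssim\xi$ at $\sigma_{jm,k}$, and hence also at $\hat\sigma_{jm}$. The derivative $\partial_\sigma\Phi_2$ is the bivariate normal density, which is bounded below on $\mathcal K=[-M,M]^2\times[-1+\delta_1,1-\delta_1]$. So $\|\hat\bS-\bS_k\|_{\max}\lesssim\xi$.

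\emph{Line 4.} Since $\bS_k\in\mathcal C$, we also have $\|\bS^\circ-\bS_k\|_{\max}\lesssim\xi$. The function $\varrho$ is smooth on $\mathcal K$, and $\varrho=\partial_\sigma\varrho=0$ whenever $\sigma=0$. Its full gradient thus vanishes at $\sigma=0$, so $\|\nabla\varrho(x,y,\sigma)\|\lesssim|\sigma|$ on $\mathcal K$. For the terms of $\mb H$ with $m=j$, the function $\varrho(x,y,1)$ is Lipschitz because $\Phi_2(x,y,1)=\Phi(\min(x,y))$. By \eqref{eq:row},
\[
\|\mb H(\hat\bD,\bS^\circ)-\mb H(\bD_k,\bS_k)\|_{\max}
\lesssim\xi\max_j\sum_m\alpha_m(|\sigma^\circ_{mj}|+|\sigma_{mj,k}|)\lesssim\sqrt K\xi .
\]
The entries of $\Cov(\mb T,\mb Y)$ in class $k$ are bounded, so $\|\hat{\mb G}-\mb G\|_{\max}\lesssim r\xi$, where $\mb G$ is evaluated at $\vartheta_k$. By \eqref{eq:G},
\[
\|\hat{\mb G}-\mb H(\hat\bD,\bS^\circ)-\mb B(\bD_k)\bS_k\|_{\max}\lesssim(r+\sqrt K)\xi .
\]
Together with \eqref{eq:row}, this shows that the objective defining $\tilde\bS$ is $\lesssim(r+\sqrt K)\xi$ at $\bS_k$, and hence at $\tilde\bS$. The triangle inequality gives
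\[
\|\tilde\bS-\bS_k\|_{\max}+\|\mb B(\hat\bD)\tilde\bS-\mb B(\bD_k)\bS_k\|_{\max}\lesssim(r+\sqrt K)\xi .
\]

\emph{Line 5.} Both projections are onto convex sets that contain the true values, so they do not increase the Euclidean and Frobenius errors. These errors are $\lesssim\sqrt Kr\xi$ and $\lesssim Kr^2\xi$. Combining the bounds gives $\dist(\hat\vartheta,\vartheta_k)\lesssim Kr^2\xi$.
\end{proof}

\end{document}
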